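# A Short Proof of the Decoding Delay Bounds for Random Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K\ge2$ source packets are encoded with independent uniform coefficients from $\mathbb F_q$ and sent, without a deadline, over a channel that erases packets independently with probability $\varepsilon<1$. Chatzigeorgiou and Tassi showed that the average decoding delay at a receiver is at least $K/(1-\varepsilon)$ and less than $[K+q(1-q^{-K})/(q-1)^2]/(1-\varepsilon)$. We prove these bounds by assigning one waiting time to each hyperplane of $\mathbb F_q^K$ and replacing the maximum of the waiting times by their sum. The proof does not track the rank of the decoding matrix, use a rank distribution or sum a series. The same argument covers systematic coding, for which it gives a smaller upper bound.

**Index Terms:** Network coding, decoding delay, erasure channel, systematic, non-systematic, hyperplanes.

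## I. Introduction

In random linear network coding [1], a transmitter sends random linear combinations of $K$ source packets, and a receiver can decode once the coding vectors it holds span $\mathbb F_q^K$. Erasures and linear dependencies both delay that moment. The cost of erasures is easy to compute, so the work in bounding the delay lies in controlling the dependencies.

Eryilmaz *et al.* [2] and Lucani *et al.* [3] gave upper bounds on the average decoding delay at a receiver. Chatzigeorgiou and Tassi [4, Corollary 1] tightened both, and their result is the subject of this paper. Their proof derives the distribution of the overhead under a deadline and splits its mean into two double sums. It then treats one sum by a recursion, estimates the other through the full-rank probability of a random matrix, and lets the deadline tend to infinity.

Two standard techniques lead to the same bound more quickly. The first follows the rank through its successive values and writes the delay as a sum of $K$ geometric variables with different parameters, as in Xie and Weber [5] and Su *et al.* [6]. The second bounds the probability of decoding failure after each number of receptions and adds up the results. Suitable failure bounds were given by Liva *et al.* [7], and Lucchini [8] sums union bounds over maximal subgroups in this way to study the random generation of finite groups.

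Our proof is closest to the second technique, and its ingredients are known. Following each linear functional separately, instead of the rank, is the idea behind Haeupler's projection analysis of network coding [9]. Bounding a maximum by a threshold plus the sum of the excesses over it goes back to Lai and Robbins [10]. Here the threshold is the random time at which the $K$-th packet arrives. This paper makes two contributions, both for uniform coefficients and independent erasures:

- The bounds of [4, Corollary 1] are proved in full, including strictness for $K\ge2$. The upper bound arises as the exact mean of a random variable that dominates the delay.
- The same argument proves the bounds for systematic coding [4, Corollary 3], with a smaller upper bound that is exact when there are no erasures.

Section II fixes the model. Sections III and IV treat non-systematic and systematic coding, Section V evaluates the bounds, and Section VI concludes.

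## II. System Model

Fix a prime power $q$, a generation size $K\ge1$ and an erasure probability $0\le\varepsilon<1$, and consider one receiver. One packet is sent at each time step $1,2,\dots$. A *coded* packet has a coding vector drawn uniformly from $\mathbb F_q^K$, and each packet is erased with probability $\varepsilon$. All coding vectors and erasures are mutually independent. In particular, the coding vectors of the coded packets that arrive are again independent and uniform.

**Definition 1.** The *decoding time* $n$ is the first time step at which the received coding vectors span $\mathbb F_q^K$. The *average decoding delay* is $\bar d=\mathrm E[n]$.

In [4], $\bar d$ is defined as the limit of $\mathrm E[\min(n,N)]$ as the deadline $N$ tends to infinity. The two definitions agree by monotone convergence.

A *hyperplane* is the solution set in $\mathbb F_q^K$ of one nonzero homogeneous linear equation. The equation is unique up to a nonzero scalar, so there are $(q^K-1)/(q-1)$ hyperplanes. Each contains a fraction $1/q$ of all vectors.

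**Definition 2.** A hyperplane *blocks* the receiver at a given time step if it contains every coding vector received so far.

A set of vectors fails to span exactly when some hyperplane contains it. Hence $n$ is the first time step at which no hyperplane blocks the receiver. A hyperplane that has stopped blocking never blocks again.

## III. Non-systematic Network Coding

In non-systematic coding, every packet is coded.

**Proposition 1.** *In the model of Section II, non-systematic coding with $K\ge2$ satisfies*

$$
\frac{K}{1-\varepsilon}\;\le\;\bar d\;<\;\frac{1}{1-\varepsilon}\left[K+\frac{q\,(1-q^{-K})}{(q-1)^2}\right].
\tag{1}
$$

*Proof.* Let $S$ be the time step at which the $K$-th packet arrives. Each arrival takes $1/(1-\varepsilon)$ steps on average, so $\mathrm E[S]=K/(1-\varepsilon)$. Since $n\ge S$, the lower bound follows.

For each hyperplane $H$, let $W_H\ge0$ be the number of further steps after $S$ until $H$ no longer blocks. Then

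$$
n=S+\max_H W_H\;\le\;S+\sum_H W_H .
\tag{2}
$$

A given $H$ blocks at time $S$ with probability $q^{-K}$. If it does, each later step independently delivers a vector outside $H$ with probability $p=(1-\varepsilon)(1-1/q)$, so the mean wait is $1/p$. Therefore

$$
\mathrm E\Big[\sum_H W_H\Big]=\frac{q^K-1}{q-1}\cdot q^{-K}\cdot\frac1p=\frac{q\,(1-q^{-K})}{(1-\varepsilon)(q-1)^2},
\tag{3}
$$

and taking expectations in (2) gives the upper bound. It is strict because, with positive probability, the first $K$ received vectors are all zero. In that event every $W_H$ is positive, and as there are at least two hyperplanes, the inequality in (2) is strict. ∎

*Remark 1.* For $K=1$ there is only one hyperplane, so (2) is an equality and $\bar d$ equals the right-hand side of (1). The condition $K\ge2$, which is also assumed in [4, Remark 2], is therefore needed for strictness.

*Remark 2.* The shortest derivation of (1) from earlier work that we know uses the rank decomposition of [5], [6]. When the rank is $K-j$, a time step raises it with probability $(1-\varepsilon)(1-q^{-j})$. Adding the mean durations of the $K$ stages gives

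$$
\bar d=\frac1{1-\varepsilon}\sum_{j=1}^K\frac1{1-q^{-j}} .
\tag{4}
$$

One then bounds the $j$-th term by $1+q^{-j}/(1-q^{-1})$ and sums a geometric series. That route yields the exact mean along the way, but it needs the rank process, $K$ different waiting-time laws, a termwise estimate and a summation. In the proof above all the $W_H$ have the same law, and the only estimate is that a maximum is at most a sum. The constant in (1) is read off in (3) as a count times a probability times a mean wait.

The second technique of Section I counts the same hyperplanes as we do. It does so after every number of receptions, sums the resulting infinite series, and converts receptions into time steps by Wald's identity. Inequality (2) needs the count only once, at time $S$, and already includes the erasures.

*Remark 3.* The formula of [4, Proposition 1] for a finite deadline $N\ge K$ is not needed for (1). For completeness we recall its derivation, which we do not claim to shorten. Since $n\ge K$, we have $\mathrm E[\min(n,N)]=N-\sum_{t=K}^{N-1}\Pr(n\le t)$. Given $m\ge K$ arrivals by time $t$, the decoding matrix is a uniform $m\times K$ matrix. Its columns are linearly independent with probability $\prod_{i=0}^{K-1}(1-q^{i-m})$. Hence

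$$
\mathrm E[\min(n,N)]=N-\sum_{t=K}^{N-1}\sum_{m=K}^{t}\binom tm\varepsilon^{t-m}(1-\varepsilon)^m\prod_{i=0}^{K-1}(1-q^{i-m}).
$$

## IV. Systematic Network Coding

In systematic coding, the first $K$ packets are the source packets, whose coding vectors are the unit vectors. All later packets are coded. Let $\bar d'$ denote the average decoding delay. Only the count of blocking hyperplanes changes.

**Proposition 2.** *In the model of Section II, systematic coding with $K\ge1$ satisfies*

$$
\frac{K}{1-\varepsilon}\;\le\;\bar d'\;\le\;\frac{1}{1-\varepsilon}\left[K+\frac{q\,\bigl(1-(1-\varepsilon+\varepsilon/q)^{K}\bigr)}{(q-1)^2}\right].
\tag{5}
$$

*Proof.* Define $S$ and $W_H$ as before. The lower bound and (2) are unchanged. Since $S\ge K$, every packet sent after time $S$ is coded, so a hyperplane that blocks at time $S$ again has a mean wait of $1/p$.

Condition on the set of erased source packets, and let $J$ be its size. The first $K$ received vectors consist of $K-J$ unit vectors and $J$ independent uniform vectors. A hyperplane contains these unit vectors exactly when its equation involves only the other $J$ coordinates. There are $(q^J-1)/(q-1)$ such hyperplanes, and each contains the $J$ uniform vectors with probability $q^{-J}$. Thus

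$$
\mathrm E\Big[\sum_H W_H\Big]=\frac{1-\mathrm E[q^{-J}]}{(q-1)\,p}.
$$

The $K$ source packets are erased independently, so $\mathrm E[q^{-J}]=(1-\varepsilon+\varepsilon/q)^K$. Taking expectations in (2) gives (5). ∎

**Corollary 1.** *Under the assumptions of Proposition 2, the bounds in (1) also hold for $\bar d'$, with the upper bound strict.*

*Proof.* Since $\varepsilon<1$, we have $1-\varepsilon+\varepsilon/q>1/q$. The upper bound in (5) is therefore strictly smaller than that in (1). ∎

## V. Numerical Results

The smallest case illustrates (3). For $K=q=2$ and $\varepsilon=0$ there are three hyperplanes. Each blocks at time $S=2$ with probability $1/4$, and then continues to block for two steps on average. The upper bound is $2+3\cdot\frac14\cdot2=7/2$, while (4) gives the exact value $10/3$.

Table I evaluates the formulas for $K=10$ and $q=2$. The improvement of (5) over (1) is largest here when erasures are rare, and at $\varepsilon=0$ the two sides of (5) coincide.

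**Table I.** Delay in time steps for $K=10$ and $q=2$, rounded to three decimals.

| $\varepsilon$ | Lower bound | Systematic upper bound (5) | Non-systematic exact value (4) | Upper bound (1) |
|---|---|---|---|---|
| 0 | 10.000 | 10.000 | 11.606 | 11.998 |
| 0.01 | 10.101 | 10.200 | 11.723 | 12.119 |
| 0.1 | 11.111 | 12.003 | 12.895 | 13.331 |

## VI. Conclusions and Future Directions

For uniform coefficients and independent erasures, the delay bounds of [4] follow from the single relation (2). The lower bound is the mean time needed to collect $K$ packets. The upper bound adds one mean wait for each hyperplane that still blocks at that time.

Relation (2) holds for any sequence of coding vectors that eventually spans the space, so it could also be applied to sparse codes or correlated erasures. The means of $S$ and $W_H$ would then have to be recomputed, and we have not examined how tight the resulting bounds would be.
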